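# How Many Iterations Give the Exact MLE in Monotone Semiparametric Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nuisance parameter is a monotone function, each evaluation of the profile likelihood requires an isotonic fit. We ask at which iteration this fit acquires its final jump points. For a class of models that includes Cox regression with current status data and partly linear isotonic regression, we show that (a) the set of Euclidean parameters whose fit has the same jump points as the fit at the true value lives on the scale $1/(n^{1/3}\log n)$, where it behaves like the zero cell of an explicit Poisson hyperplane process; (b) two rounds of isotonic fitting and parametric refitting return the exact maximum likelihood estimate from every start in a fixed neighborhood, with probability tending to one, and the scale in (a) is the sharp threshold for one round; (c) the Newton-Raphson algorithm with numerical derivatives converges quadratically, far beyond the accuracy $n^{-7/12}$ at which the existing theory stops.

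## 1. Introduction

Many semiparametric models have a log-likelihood of the form
$$\log lik_n(\theta,\eta)=\sum_{i=1}^n q\big(Y_i,\theta'W_i+\eta(Z_i)\big),\tag{1}$$
where $\theta\in\mathbb R^d$, $\eta$ is nondecreasing and $q(y,\cdot)$ is concave. Examples are the Cox model with current status data (Huang, 1996), partly linear isotonic regression (Huang, 2002) and binary regression under shape constraints (Banerjee, Mukherjee and Mishra, 2009). For fixed $\theta$, the maximizer $\widehat\eta(\theta)$ is a step function. Its steps divide the sample into roughly $n^{1/3}$ blocks, and we write $\Pi(\theta)$ for this partition. The log-profile likelihood $\log pl_n(\theta)$ is hard to analyze because $\Pi(\theta)$ moves with $\theta$.

Cheng (2007, 2010) counts the Newton-Raphson (NR) steps on $\log pl_n$ that bring an initial estimate within $o_P(n^{-1/2})$ of the MLE $\widehat\theta_n$. He treats $\log pl_n$ as possibly nonsmooth, differentiates it numerically, and relies on the expansions of Murphy and van der Vaart (2000) and Cheng and Kosorok (2008). In the current status model, his bound on the distance to $\widehat\theta_n$ stops improving at $n^{-7/12}$.

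This leaves open how much the nuisance step really changes from one iteration to the next. If the partition ever stops moving, what remains is an ordinary parametric regression. We therefore consider the following active-set form of the iteration.

*Block Refitting Algorithm*

- I. Choose a start $\theta^{(0)}$.
- II. In round $k$, compute the isotonic fit at $\theta^{(k-1)}$ and keep only its partition $\Pi(\theta^{(k-1)})$.
- III. Maximize (1) over $\theta$ and one free intercept per block, with no order constraint. Call the result $(\theta^{(k)},\eta^{(k)})$.
- IV. Stop when $\Pi(\theta^{(k)})=\Pi(\theta^{(k-1)})$.

Our main finding is that no jump point moves until $\|\theta-\theta_0\|$ reaches the order
$$\delta_n=\frac1{n^{1/3}\log n}.$$
Since $\delta_n\gg n^{-1/2}$, the profile likelihood is exactly that of a smooth parametric regression throughout the region that matters for inference. We obtain the limiting probability that the partition is constant on a convex set of size $\delta_n$, and deduce the number of rounds needed for the exact MLE.

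The closest results on jump points concern a single fit. Meyer and Woodroofe (2000) and Groeneboom (2011) study their number, and Dai, Song, Barber and Raskutti (2020) bound the probability of a jump at a given place. Active-set methods for isotonic regression are well known (Best and Chakravarti, 1990; Han and Curtis, 2015). So is the principle that a nondegenerate problem has some neighborhood in which its active set is identified (Wright, 1993; Hare and Lewis, 2004). That principle does not say how the neighborhood shrinks with $n$. To our knowledge, neither its size nor its law has been found for these models.

Section 2 collects background material. Section 3 describes the stability of the jump points. Section 4 treats the two algorithms and gives examples, and Section 5 removes the need for an initial estimate. The conditions and proofs are in the Appendix.

## 2. Preliminary

The observations are i.i.d., and we label them so that the values of $Z$ are $z_1<\dots<z_n$. After a monotone transformation, $Z$ is uniform on $[0,1]$. Put $\xi(y,t)=\partial_tq(y,t)$ and $w(y,t)=-\partial_t^2q(y,t)>0$. For an interval of indices $B=(a,c]$, define
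$$S_B(\theta,u)=\sum_{i\in B}\xi(Y_i,\theta'W_i+u),\qquad S_k=S_{(0,k]}.$$
The *root* $u_B(\theta)$ is the zero of the decreasing function $S_B(\theta,\cdot)$. It is $\pm\infty$ if that function has constant sign $\pm$. Finite roots are Lipschitz in $\theta$ with constant $\sup\|W\|$, and infinite roots do not depend on $\theta$. We call $B$ *solid* if its root is finite and $S_k(\theta,u_B)\ge S_a(\theta,u_B)$ for $a\le k\le c$.

The isotonic fit is $\widehat\eta(\theta)(z_i)=\max_{a<i}\min_{c\ge i}u_{(a,c]}(\theta)$. Its maximal intervals of constancy are the *blocks*, and their endpoints are the *knots*. The fitted value on a block, its *level*, equals its root. We use two standard descriptions of the partition; see Robertson, Wright and Dykstra (1988).

- **F1.** The blocks of infinite level do not depend on $\theta$. The others form the unique division of the remaining indices into solid intervals with strictly increasing roots. Both endpoints of a block of finite level $u$ minimize $k\mapsto S_k(\theta,u)$.
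- **F2.** Given a partition $\Pi$ into intervals and $0<b<n$, let $a<b<c$ be the nearest knots of $\Pi$ on either side, and call $(a,b,c)$ the *triple of $b$*. Then $\Pi(\theta)=\Pi$ if and only if the inequality $u_{(a,b]}(\theta)<u_{(b,c]}(\theta)$ holds for exactly those $b$ that are knots of $\Pi$.

For any such $\Pi$, let $Q_\Pi(\theta)=\sum_{B\in\Pi}\sup_u\sum_{i\in B}q(Y_i,\theta'W_i+u)$. This concave function is the one maximized in step III. Blocks with infinite root contribute constants. Summing over the other blocks,
$$\nabla Q_\Pi=\sum_B\sum_{i\in B}\xi_iW_i,\qquad -\nabla^2Q_\Pi=\sum_B\sum_{i\in B}w_i(W_i-\bar W_B)^{\otimes2},\tag{2}$$
where $\xi_i,w_i$ are evaluated at $\theta'W_i+u_B(\theta)$, and $\bar W_B$ is the $w_i$-weighted mean over $B$.

We have $\log pl_n(\theta)=Q_{\Pi(\theta)}(\theta)$. This concave function is touched from below at $\theta$ by the smooth function $\log lik_n(\cdot,\widehat\eta(\theta))$. Hence it is continuously differentiable, with gradient (2) at $\Pi=\Pi(\theta)$. In particular, step IV can stop only at an exact MLE.

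Let $P_z$ and $E_z$ refer to the law of $(Y,W)$ given $Z=z$. Let $\xi^0,w^0$ be the values of $\xi,w$ at $(Y,\theta_0'W+\eta_0(Z))$. Define
$$\sigma^2(z)=E_z(\xi^0)^2,\quad \bar w(z)=E_zw^0,\quad \bar W(z)=\frac{E_z[w^0W]}{\bar w(z)},\quad T^0=w^0\{W-\bar W(Z)\},$$
$$\Gamma(z)=E_z(T^0)^{\otimes2}-\frac{(E_z[T^0\xi^0])^{\otimes2}}{\sigma^2(z)},\qquad \widetilde I_0=E\big[w^0\{W-\bar W(Z)\}^{\otimes2}\big].$$

Finally, let $\mathbb B$ be two-sided Brownian motion and $V(t)=\arg\min_x\{\mathbb B(x)+(x-t)^2\}$. The process $V$ is a pure jump process, $V(t)-t$ is stationary, and the mean number of jumps per unit time is $\kappa_0=8EV(0)^2\approx2.10848$ (Groeneboom, 2011, Section 2). We set
$$\kappa(z)=\kappa_0\left\{\frac{\bar w(z)\eta_0'(z)}{2\sigma(z)}\right\}^{2/3}.$$

## 3. Stability of the Jump Points

We assume Conditions A1-A4 of the Appendix and write $\Pi_0=\Pi(\theta_0)$. Let $G_z\sim N(0,\Gamma(z))$. For a compact convex set $K$ containing the origin, define
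$$\Lambda(K)=\frac{8}{3\sqrt{2\pi}}\int_0^1\frac{\kappa(z)}{\sigma(z)}\,E\max_{h\in K}h'G_z\,dz .$$
For the segment from $0$ to $h$, this equals
$$\|h\|_*=\frac4{3\pi}\int_0^1\frac{\kappa(z)}{\sigma(z)}\sqrt{h'\Gamma(z)h}\,dz .$$
This is a norm. Indeed, if $h'\Gamma(z)h=0$, then $h'T^0$ is a multiple of $\xi^0$ under $P_z$, and conditioning on $W$ gives $h'\{W-\bar W(z)\}=0$. For $h\ne0$ this cannot hold for almost all $z$, because $\widetilde I_0$ is nonsingular.

**Theorem 1.** *Suppose that Conditions A1-A4 hold.*

*(i) For every compact convex $K$ containing the origin,*
$$P\{\Pi(\theta)=\Pi_0\ \text{for all }\theta\in\theta_0+\delta_nK\}\longrightarrow e^{-\Lambda(K)}.$$

*(ii) Let $\theta_n=\theta_0+\delta_nh_n$ be nonrandom. If $h_n\to h$, then $P\{\Pi(\theta_n)=\Pi_0\}\to e^{-\|h\|_*}$. If $\|h_n\|\to\infty$ and $\theta_n-\theta_0=O(n^{-\psi})$ for some $\psi>0$, this probability tends to zero.*

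The limit in (i) is the probability that $K$ lies in the cell containing the origin of a stationary Poisson hyperplane process; see Schneider and Weil (2008). Since $\Lambda(tK)=t\Lambda(K)$, every estimator with error $o_P(\delta_n)$ produces the partition $\Pi_0$ with probability tending to one, even if it is computed from the same data.

**Remark 1.** The logarithm has a simple source. The first change in the partition is typically a short block of length $l$ splitting from, or merging with, the end of a block of length about $n^{2/3}$. At each knot this happens at a rate proportional to $1/l$ per unit change in $\theta$. There are about $n^{1/3}$ knots, and $\sum_{l\le n^{2/3}}1/l\sim\frac23\log n$.

## 4. Exact and $k$-step Estimation

### 4.1. Block Refitting

Let $k^\dagger$ be the first round at which $(\theta^{(k)},\eta^{(k)})$ equals the MLE $(\widehat\theta_n,\widehat\eta_n)$. Functions are identified with their values at $z_1,\dots,z_n$.

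**Theorem 2.** *Suppose that Conditions A1-A4 hold. There is an $r_0>0$ such that, with probability tending to one, the MLE is unique, $\Pi(\widehat\theta_n)=\Pi_0$, and*
$$k^\dagger\le2\quad\text{for every start with }\|\theta^{(0)}-\theta_0\|\le r_0.$$
*If $\theta^{(0)}-\theta_0=o_P(\delta_n)$, then $P(k^\dagger=1)\to1$. If $\theta^{(0)}$ is a sequence $\theta_n$ as in Theorem 1(ii), then $P(k^\dagger=1)$ tends to $e^{-\|h\|_*}$ or to zero, respectively.*

Thus the MLE jumps at exactly the same observations as the estimate that knows $\theta_0$. A $\sqrt n$-consistent start needs one round. A nonrandom start at distance $n^{-1/3}$ already needs two, although it is as accurate as the nuisance estimate.

**Remark 2.** The ratio $n^{-1/2}/\delta_n=n^{-1/6}\log n$ tends to zero slowly, so these counts are asymptotic. The certificate in step IV is valid for every $n$.

### 4.2. Newton-Raphson with Numerical Derivatives

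Let $v_i$ be the $i$-th unit vector and $D_{i,s}f(\theta)=\{f(\theta+sv_i)-f(\theta)\}/s$. The scheme of Cheng (2010) is $\widehat\theta_n^{(k+1)}=\widehat\theta_n^{(k)}+\widehat I^{-1}\widehat\ell$, where
$$\widehat\ell_i=n^{-1}D_{i,s_k}\log pl_n(\widehat\theta_n^{(k)}),\qquad \widehat I_{ij}=-n^{-1}D_{i,t_k}D_{j,t_k}\log pl_n(\widehat\theta_n^{(k)}).$$
His step sizes are kept large enough to guard against the roughness of $\log pl_n$. In model (1) they can be taken much smaller.

**Theorem 3.** *Suppose that Conditions A1-A4 hold and $\widehat\theta_n^{(0)}-\widehat\theta_n=O_P(n^{-\psi})$ for some $\psi>0$. Choose $t_k\asymp n^{-2^k\psi}$ and $s_k\asymp t_k^2$. Then, for each fixed $k$,*
$$\|\widehat\theta_n^{(k)}-\widehat\theta_n\|=O_P(n^{-2^k\psi}),$$
*except that a power of $\log n$ must be allowed if $2^j\psi=1/3$ for some $0\le j<k$.*

In both examples below, $W$ is bounded and its conditional log-density given $Z=z$, with respect to some measure, is uniformly Lipschitz in $z$. We also assume that $\eta_0'$ is continuous and positive and that $\widetilde I_0$ is nonsingular.

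*Example 1: Cox Model with Current Status Data*

Here $Z$ is the transformed examination time, $Y$ indicates whether the event has occurred, and $\eta$ is the logarithm of the cumulative baseline hazard. Thus $q(1,t)=\log(1-e^{-e^t})$ and $q(0,t)=-e^t$. Both have negative second derivative, and A1-A3 hold.

Condition A4 holds if one covariate with a nonzero coefficient has a bounded conditional density given $Z$ and the other covariates. Our theorems do not cover $\theta_0=0$ or purely discrete covariates in this model. The logistic and probit links are handled in the same way.

Table 1. *Cox model with current status data*

| | $\psi=1/2$ | $\psi=1/3$ | $\psi=1/4$ |
|---|---|---|---|
| $r_1,r_2,r_3$ in Cheng (2010) | $\frac7{12},\frac7{12},\frac7{12}$ | $\frac12,\frac7{12},\frac7{12}$ | $\frac38,\frac{25}{48},\frac7{12}$ |
| $r_1,r_2,r_3$ in Theorem 3 | $1,2,4$ | $\frac23,\frac43,\frac83$ (up to logarithms) | $\frac12,1,2$ |
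| Rounds giving the exact MLE | 1 | 2 | 2 |

Here $\|\widehat\theta_n^{(k)}-\widehat\theta_n\|=O_P(n^{-r_k})$. Cheng's exponents hold under general conditions on a least favorable submodel, whereas ours use the structure of (1).

*Example 2: Partly Linear Isotonic Regression*

Let $Y=\theta_0'W+\eta_0(Z)+\varepsilon$ with an independent $N(0,\sigma^2)$ error, and let $q(y,t)=-(y-t)^2/2$. Conditions A1-A4 hold for every $\theta_0$, and $\Gamma(z)=\mathrm{Cov}(W\mid Z=z)$. Each $Q_\Pi$ is quadratic, so one round of block refitting is one NR step with the derivatives (2). The NR algorithm therefore reaches the exact least squares estimate in at most two steps, with probability tending to one.

For a numerical illustration, take $d=1$, $\eta_0(z)=z$ and $\sigma^2=\Gamma(z)=1$. Then one step from $\theta_0+h\delta_n$ is exact with limiting probability about $e^{-0.564|h|}$.

## 5. Initial Estimate

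The first round serves only to bring the iterate within $o_P(\delta_n)$ of $\theta_0$. A fixed partition does this equally well, so no grid search is needed.

**Corollary 1.** *Suppose that Conditions A1-A4 hold. In round 1, replace $\Pi(\theta^{(0)})$ by $\lfloor\sqrt n\rfloor$ consecutive blocks whose sizes differ by at most one. Then round 2 returns the exact MLE with probability tending to one.*

The whole computation then consists of two parametric fits and one isotonic fit.

## APPENDIX

### A.1. Conditions A1-A4

- **A1.** $W$ is bounded. The function $q$ is bounded above and three times continuously differentiable in $t$. For $t$ in any compact set, $w$, $1/w$ and $\partial_tw$ are bounded uniformly in $y$.
- **A2.** $Z$ is uniform on $[0,1]$, $\eta_0'$ is continuous and positive on $[0,1]$, $E[\xi^0\mid W,Z]=0$, and $\widetilde I_0$ is nonsingular.
- **A3.** The laws $P_z$ have densities satisfying $|\log p_z-\log p_{z'}|\le|z-z'|D(Y,W)$, where $\sup_zE_ze^{D/C}<\infty$ for some $C$.
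- **A4.** For $\theta$ in a fixed neighborhood of $\theta_0$ and $u$ in any compact set, $\xi(Y,\theta'W+u)$ has under $P_z$ a Lebesgue density bounded by $Ce^{-|x|/C}$, uniformly in $z,\theta,u$.

By A3, $z\mapsto P_z$ is Lipschitz in total variation. It follows that $\bar W$ is Lipschitz and that $\sigma,\bar w,\Gamma$ are continuous.

All probabilities below are conditional on a design with $\max_i|z_i-i/n|\le n^{-1/2}\log n$. Such designs have probability tending to one. We fix a large $M$, which is sent to infinity at the end of each proof, and allow the generic constant $C$ to depend on it. An omitted argument $\theta$ means $\theta_0$. Put
$$N=n^{2/3},\quad\rho=\Big(\frac{\log n}{n}\Big)^{1/3},\quad R=\lceil C_1n\rho\rceil,\quad \epsilon=\frac{n^{-1/3}}{(\log n)^{1/3}},\quad\zeta=\frac{n^{-1/3}}{\log^2n},$$
and $U_n=[\eta_0(0)+n^{-1/4},\ \eta_0(1)-n^{-1/4}]$.

Let $\eta_\theta(z)$ be the zero in $u$ of $\mu(z,\theta,u)=E_z\xi(Y,\theta'W+u)$. By A1, $\mu(z,\theta,u)\asymp\eta_\theta(z)-u$ on compact sets. Writing the difference between $z'>z$ and $z$ as an integral against $P_{z'}-P_z$ gives
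$$\mu(z',\theta,\eta_\theta(z))=\mu(z',\theta_0,\eta_0(z))+O\big(\|\theta-\theta_0\|(z'-z)\big).$$
So there is an $r_0$, independent of $M$, such that $\eta_\theta(z')-\eta_\theta(z)\asymp z'-z$ when $\|\theta-\theta_0\|\le r_0$. We shrink $r_0$ so that A4 applies and $r_0\sup\|W\|\le1/2$.

Let $z_{\theta,u}\in[0,1]$ be the point where $\eta_\theta$ is closest to $u$, and let $k_{\theta,u}=\lfloor nz_{\theta,u}\rfloor$. At $\theta_0$ we write $z_u$ and $k_u$.

### A.2. Useful Lemmas

Lemmas A.1-A.3 are estimates for random walks. Lemmas A.4-A.6 count blocks and near ties, and yield Theorem 1. Lemma A.7 is used for Theorems 2-3 and Corollary 1.

**Lemma A.1.** *For large $C_1$, there are events $\Omega_n$ with $P(\Omega_n^c)\le n^{-10}$ on which the following hold for all $\|\theta-\theta_0\|\le r_0$, $|u|\le M+2$ and intervals $B$.*

*(a) The sums over $B$ of $w$ and $wW$ at $(\theta,u)$, of $T^0$, and of $w^0\{W-\bar W(Z)\}^{\otimes2}$ are within $C\sqrt{|B|\log n}$ of their means. The sums of $\xi$ at $(\theta,u)$, of $\xi^0$, and of $\xi^0\{W-\bar W(Z)\}$ are within $C(\sqrt{|B|\log n}+\log n)$ of their means.*

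*(b) For $m\ge R/4$, we have $S_{j+m}(\theta,u)>S_j(\theta,u)$ if $j\ge k_{\theta,u}$, and $S_{j-m}(\theta,u)>S_j(\theta,u)$ if $j\le k_{\theta,u}$.*

*Moreover, let $\mathcal M_n$ be the event that the finite levels of $\Pi_0$ lie in $[-M,M]$ and its infinite blocks hold at most $M$ observations. Then $\lim_{M\to\infty}\liminf_nP(\mathcal M_n)=1$.*

PROOF: Part (a) follows from Bernstein's inequality on a net of polynomial size, since the summands are Lipschitz in $(\theta,u)$. In (b), the mean of the difference is at least $m^2/(Cn)-Cmn^{-1/2}\log n$. For large $C_1$, this exceeds the deviation allowed by (a).

At level $\eta_0(0)-1$, all increments have mean at least $1/C$, so the last minimizer of the walk is $O_P(1)$. Hence all lower fitted values belong to the first $O_P(1)$ observations. For fixed $k$, the law of the first $k$ observations converges in total variation, so the finite roots of intervals in $(0,k]$ are tight. The upper end is symmetric. $\Box$

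By (b) and F1, both endpoints of a block of level $u$ lie within $R/4$ of $k_{\theta,u}$.

**Lemma A.2.** *Let $X_i$ be independent, with densities at most $C_0e^{-2\gamma|x|}$ and $|EX_i|\le\mu$. Let $\Sigma_j$ be their partial sums. For fixed $A>0$ and Borel $\mathcal B\subset[-1,1]$,*
$$P\big(\min_{j\le m}\Sigma_j\ge-A\big)\le C\{(1+m)^{-1/2}+\mu\},\tag{A.1}$$
$$P\big(\min_{j\le m}\Sigma_j\ge-A,\ \Sigma_m\in\mathcal B\big)\le Cm^{-3/2}(1+m\mu^2)|\mathcal B|.\tag{A.2}$$

PROOF: Put $\lambda=(1+m)^{-1/2}+C_2\mu$. For (A.1) we may assume that $\lambda$ is small. The density bound gives $Ee^{-tX_i}\ge e^{-t\mu}(1+t^2/C)$ for $0\le t\le\gamma$. For large $C_2$, it follows that $Ee^{-\lambda X_i}\ge1$ and $Ee^{-\gamma X_i}\ge1+1/C$.

Let $\phi$ be the positive part of $1-e^{-\lambda x}+\lambda(1-e^{-\gamma x})$. The negative part vanishes for $x\ge0$ and is at most $C\lambda e^{\gamma|x|}$ otherwise. Therefore
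$$E\phi(x+X_i)\le\phi(x)-\lambda e^{-\gamma x}/C+C\lambda e^{-2\gamma x}\le\phi(x)$$
for all $x$ above a constant $x_0$.

Let $m_0=\lfloor\lambda^{-2}\rfloor-1\le m$ and $\mathcal E=\{\min_{j\le m_0}\Sigma_j\ge-A\}$. Optional stopping gives $E[\phi(x_0+A+\Sigma_{m_0});\mathcal E]\le C\lambda$. Increasing functions of independent variables are positively correlated, so the left side is at least $P(\mathcal E)E\phi(\Sigma_{m_0})$. This use of Harris' inequality follows Denisov, Sakhanenko and Wachtel (2018). The Berry-Esseen theorem gives $P(\Sigma_{m_0}\ge1/\lambda)\ge1/C$, and (A.1) follows.

For (A.2), apply (A.1) to the first $\lfloor m/3\rfloor$ steps, and to the last $\lfloor m/3\rfloor$ steps reversed. For the middle steps, use the fact that a sum of $j$ independent variables with uniformly bounded densities has density at most $C/\sqrt j$ (Rogozin, 1987). $\Box$

For $|u|\le M+2$, put $r_u=n^{-1/3}+\mathrm{dist}(u,\eta_0([0,1]))$ and $N_u=r_u^{-2}$.

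**Lemma A.3.** *Fix $p\ge0$, and let $0\le k_0<\dots<k_p\le n$ and $l_j=k_j-k_{j-1}$. Give each of the $p+2$ resulting intervals a level within $2n^{-1/3}$ of $u$. Let $\widetilde S$ be the walk whose increments use these levels. For Borel $\mathcal B\subset[-1,1]^p$, the event*
$$\widetilde S_{k_0}\le\min_k\widetilde S_k+1,\qquad(\widetilde S_{k_j}-\widetilde S_{k_{j-1}})_{j=1}^p\in\mathcal B$$
*has probability at most*
$$\frac{Ce^{-x/C}\,|\mathcal B|\prod_jl_j^{-3/2}}{\sqrt{\{(k_0+1)\wedge N_u\}\{(n-k_p+1)\wedge N_u\}}},\qquad x=\max_j\frac{|k_j-k_u|}{N_u}.$$
*For $p=0$, read $|\mathcal B|=1$.*

PROOF: The mean $\mu_i$ of the $i$-th increment $X_i$ satisfies $|\mu_i|\le Cr_u(1+|i-k_u|/N_u)$. Also $\mathrm{sign}(i-k_u)\mu_i\ge r_u/C$ when $|i-k_u|\ge CN_u$.

Suppose that $x$ is attained at $k_*\ge k_u$; the other case is symmetric. The event implies $\widetilde S_{k_*}-\widetilde S_{k_u}\le p+1$. Tilt the increments in $(k_u,k_*]$ by $e^{-\lambda X_i}$, where $\lambda$ is a small fixed multiple of $r_u$. The original probability is at most the tilted probability times
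$$C\prod_{k_u<i\le k_*}Ee^{-\lambda X_i}\le C\exp\sum_{k_u<i\le k_*}(-\lambda\mu_i+C\lambda^2)\le Ce^{-x/C}.$$

The tilted increments are independent and satisfy the density bound of Lemma A.2. Within distance $N_u$ of $[k_0,k_p]$, their means are $O(r_u(1+x))$. Apply (A.2) to the $p$ inner intervals, and (A.1) to at most $N_u$ steps on each side. Since $l_j\le2xN_u$, the drift contributes only a power of $1+x$, which the exponential absorbs. $\Box$

Summing over $k_0$ with the lengths fixed gives the bound
$$C\omega(u)|\mathcal B|\prod_jl_j^{-3/2}e^{-l_j/(CN_u)},\tag{A.3}$$
where $\omega=1$ on $U_n$ and $\omega=\log n$ elsewhere.

When a level is the random root of an interval of length $L$, we round it to the grid $n^{-2}\mathbb Z$. This moves the walk by $O(1/n)$ and leaves an increment $O(Ln^{-2})$ over that interval. In (A.3), the interval then contributes
$$CL^{-1/2}e^{-L/(CN_u)}\,du,\tag{A.4}$$
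where $du$ denotes mass $n^{-2}$ at each grid point. In particular, $\omega(u)$ times (A.4) bounds the expected number of blocks of length $L$ and level $u$. Its total over all $L$ is $O(n^{1/3})$ for levels in $U_n$, and $O(n^{1/12}\log n)$ for the other levels in $[-M-2,M+2]$.

**Lemma A.4.** *For continuous $\varphi$,*
$$n^{-1/3}E\sum_{J\in\Pi_0:\,u_J\in U_n}\varphi(z_{u_J})\to\int_0^1\varphi(z)\kappa(z)\,dz.$$
*The limit is unchanged if blocks shorter than $N/\log^2n$ are omitted.*

PROOF: Fix $u=\eta_0(z)$ with $0<z<1$, and fix $0<y\le1$. Let $\mathcal N_n(u)$ count the blocks with level in $U_n\cap(u,u+yn^{-1/3}]$. Let $ND_n$ be their total length. For large $n$, this is the distance between the minimizers of the walks at the two end levels.

Center these walks at $k_u$, and scale time by $N$ and space by $n^{1/3}$. They converge jointly to
$$\sigma\mathbb B(t)+\bar w\eta_0't^2/2\quad\text{and}\quad\sigma\mathbb B(t)+\bar w(\eta_0't^2/2-yt),$$
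with coefficients evaluated at $z$. Their minimizers are tight by Lemma A.3 with $p=0$. By the argmin theorem and Brownian scaling, $D_n$ converges in law to a positive multiple of $V(y')-V(0)$, where $y'=y\kappa(z)/\{\kappa_0\eta_0'(z)\}$.

By (A.4), $P(0<D_n\le t)\le C\sqrt t$. Hence $P(\mathcal N_n(u)\ge1)\to P\{V(y')\ne V(0)\}$. Korolyuk's theorem says that a simple stationary point process of intensity $\kappa_0$ has a point in $(0,y']$ with probability $\kappa_0y'+o(y')$.

Next, $(\mathcal N_n(u)-1)_+$ counts pairs of adjacent blocks with both levels in the interval. By (A.3) and (A.4) with $p=2$, its mean is at most $Cy^2$. Thus $E\mathcal N_n(u)/y\to\kappa(z)/\eta_0'(z)$ as $n\to\infty$ and then $y\to0$.

By (A.4), $E\mathcal N_n(u)/y$ is uniformly bounded. Multiply by $\varphi(z_u)$ and integrate over $u$. Fubini's theorem and dominated convergence give the first claim. The second follows from (A.4). $\Box$

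Let $u_a^-=\max_{j<a}u_{(j,a]}$ and $u_c^+=\min_{j>c}u_{(c,j]}$, with $u_0^-=-\infty$ and $u_n^+=\infty$. These are the last level of the fit to $(0,a]$ and the first level of the fit to $(c,n]$. We have $u_a^-<u$ exactly when $S_j(u)>S_a(u)$ for all $j<a$, and symmetrically for $u_c^+$. A solid interval $(b,c]$ is a block exactly when $u_b^-<u_{(b,c]}<u_c^+$.

For $a<b<c$, let $I$ be the shorter of $(a,b]$ and $(b,c]$, taking the left one in a tie, and let $J$ be the other. Write $l=|I|$, $L=|J|$ and $u=u_J(\theta_0)$. Call $(a,b,c)$ a *candidate* if
$$|u|\le M+1,\qquad|a-k_u|\vee|c-k_u|\le R,\tag{A.5}$$
$$|S_I(u)|\le\epsilon\sqrt l,\quad\min_{a\le k\le c}S_k(u)\ge S_a(u)-\epsilon\sqrt l,\quad u_a^-\le u+\frac\epsilon{\sqrt l},\quad u_c^+\ge u-\frac\epsilon{\sqrt l}.\tag{A.6}$$
Here $\epsilon\sqrt l\le\epsilon\sqrt R\to0$. Call a candidate *regular* if it also satisfies:

- **R1.** $\log^4n\le l\le N/\log^4n$, $L\ge N/\log^2n$ and $u\in U_n$.
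- **R2.** $S_k(u)>S_a(u)+\log^{-2}n$ for $a<k<c$, $k\ne b$.
- **R3.** $u_a^-<u-\zeta$ and $u_c^+>u+\zeta$.

When $S_I(u)$ is small, A1 gives
$$l\,|u_I-u|+(c-a)\,|u_{(a,c]}-u|\le C|S_I(u)|.\tag{A.7}$$
So replacing $u$ by the root of $I$, or of $(a,c]$, moves the partial sums within that interval by $O(|S_I(u)|)$.

**Lemma A.5.** *The expected number of candidates that are not regular tends to zero. For large $n$, every regular candidate has $I$ and $J$ solid and is the triple of $b$ in $\Pi_0$. Distinct regular candidates have disjoint intervals $(a,c]$.*

PROOF: Use (A.3) with the rounded level $u$ on $(a,c]$, level $u+n^{-1/3}$ to its left and level $u-n^{-1/3}$ to its right. The expected number of candidates with given $l,L,u$ is at most
$$C\omega(u)\,\frac\epsilon l\,L^{-1/2}e^{-L/(CN_u)}\,du.\tag{A.8}$$
The total is $O(\log^{2/3}n)$. The three ways of violating R1 contribute $O(\log\log n/\log^{1/3}n)$, $O(\log^{-1/3}n)$ and $O(n^{-1/4}\log^2n)$. Assume R1 from now on.

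If R2 fails, there is a fourth index $k$ with $|S_k(u)-S_a(u)|\le\log^{-2}n$. Use (A.3) with $p=3$. The new constraint multiplies $|\mathcal B|$ by $O(\log^{-2}n)$, and $\sum_{0<j<m}\{j(m-j)\}^{-3/2}\le Cm^{-3/2}$. Thus (A.8) gains a factor $O(\log^{-2}n)$.

If R3 fails on the left, there is a solid interval $(a',a]$ whose root $u_a^-$ is within $\zeta$ of $u$ and exceeds $u_{a'}^-$. Adjoin this interval in (A.3). By (A.4), the bound gains a factor $C\zeta\sqrt N=C\log^{-2}n$. The right side is symmetric. This proves the first claim.

For a regular candidate, $\epsilon\sqrt l=o(\log^{-2}n)$ and $\epsilon/\sqrt l=o(\zeta)$. By R2 and (A.7), both $I$ and $J$ are solid. Either their roots increase from left to right, or their union is solid. In both cases the resulting levels are within $o(\zeta)$ of $u$. By R3 and F1, these intervals are blocks of $\Pi_0$, and all other levels are at distance more than $\zeta$ from $u$.

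Two overlapping regular candidates share a block. By the preceding sentence they consist of the same blocks, so they have the same $a$ and $c$. At level $u_{(a,c]}$, (A.7) and R2 identify $b$ as the only interior index with $S_b-S_a<\frac12\log^{-2}n$. Hence the two candidates coincide. $\Box$

Attach to a triple the marks
$$\alpha=\frac{S_I(u)}{\delta_n\sqrt l},\qquad\beta=\frac1{\sqrt l}\sum_{i\in I}w(Y_i,\theta_0'W_i+u)\{W_i-\bar W(z_u)\}.$$
By A4 and independence, disjoint sets of indices almost surely never share a finite root. In particular, $\alpha\neq0$.

**Lemma A.6.** *Let $g\ge0$ be Lipschitz on $\mathbb R^d$ and let $0<\gamma\le2/3$. The number of regular candidates with $l\le n^\gamma$ and*
$$-g(-\beta)\le\alpha\le g(\beta)\tag{A.9}$$
*converges in law to a Poisson variable with mean*
$$\frac{4\gamma}{\sqrt{2\pi}}\int_0^1\frac{\kappa(z)}{\sigma(z)}Eg(G_z)\,dz.$$

PROOF: *Step 1: one short interval.* Fix $u=\eta_0(z)$, and let the $l\ge\log^4n$ observations in $I$ be i.i.d. from $P_z$. We claim that, uniformly in $z$ and $l$,
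$$P\{I\text{ is solid and (A.9) holds}\}=\frac{\delta_n}l\{\varphi(z)+o(1)\},\qquad\varphi(z)=\frac{2Eg(G_z)}{\sqrt{2\pi}\,\sigma(z)}.\tag{A.10}$$

The marks and the root are symmetric in the observations. Under (A.9), $|S_I(u)|=o(l)$, so the root is finite. At the root, the increments sum to zero, and almost surely no proper cyclic arc does. Hence exactly one cyclic shift is solid, namely the one starting at the minimum. This is Spitzer's (1956) argument, and it gives the factor $1/l$.

Let $\chi(t,v)$ be the characteristic function of $(\xi^0,T^0)$ under $P_z$. It has three properties, uniformly in $z$:

- Near the origin, $|\chi(t,v)|\le\exp(-t^2/C+C\|v\|^2)$.
- For $|t|\ge t_0>0$ and small $v$, $|\chi(t,v)|$ is bounded away from one. This follows from A4 and $|\chi(t,v)-\chi(t,0)|\le C\|v\|$.
- $\int|\chi(t,v)|^2dt\le C$, by A4 and Plancherel's theorem.

For fixed $v$, it follows that $\chi(t/\sqrt l,v/\sqrt l)^l$ converges to its Gaussian limit in $L_1(dt)$. Invert in $t$ and apply Lévy's theorem in $v$. Then $\delta_n^{-1}$ times the law of $(\alpha,\beta)$ converges vaguely to
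$$(2\pi\sigma^2(z))^{-1/2}\,d\alpha\otimes N(0,\Gamma(z)).$$
This holds along every convergent sequence of values of $z$.

To control large $\beta$, split $I$ into halves. Bound the second moment of each half of $\beta$, and use the density bound for the score sum over the other half. This gives $E[\|\beta\|^2;\alpha\in\mathcal B]\le C\delta_n|\mathcal B|$. Summing over dyadic shells shows that (A.9) holds together with $\|\beta\|>t\ge1$ with probability at most $C\delta_n/t$. The boundary of the set (A.9) is null for the limit measure, so (A.10) follows.

*Step 2: moving the design.* Consider two products of laws $P_z$ whose design points differ by $\Delta_i$. Suppose that $\sum\Delta_i^2=o(1/\log n)$ and $\max|\Delta_i|\le n^{-1/4}$. By A3, the log-likelihood ratio has mean $O(\sum\Delta_i^2)$. By Bernstein's inequality, it is $o(1)$ outside an event of probability $n^{-10}$ under either law. Thus, uniformly over events $\mathcal E$,
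$$P(\mathcal E)=(1+o(1))P'(\mathcal E)+O(n^{-10}).\tag{A.11}$$

We also need locality. Let $a\le k_u+R$ and $|u'-u|\le n^{-1/3}$. On $\Omega_n$, Lemma A.1(b) gives $S_j(u')>S_{a-2R}(u')$ for $j\le a-3R$. So the comparison of $u_a^-$ with $u'$ is decided by the observations in $(a-3R,a]$. The same holds for $u_c^+$.

*Step 3: the mean.* Let $F_{abc}$ be the event that (A.5), R1 and (A.9) hold, $I$ and $J$ are solid, and $u_a^-<u<u_c^+$. By Lemma A.5, every triple that we count satisfies $F_{abc}$.

Conversely, on $F_{abc}\cap\Omega_n$ we have $\|\beta\|\le C\sqrt{\log n}$. Hence $|S_I(u)|\le C\delta_n\sqrt{l\log n}=o(\epsilon\sqrt l)$, and the triple is a candidate by (A.7). By Lemma A.5 again, the required mean is $\sum_{l\le n^\gamma}P(F_{abc})+o(1)$.

Take $I=(a,b]$ and condition on the observations in $J$. This fixes $u$, while the observations before $a$, in $I$ and after $c$ remain independent. We apply (A.11) twice.

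- We may replace the design points in $I$ by $z_u$, because $l\rho^2=o(1/\log n)$. Then (A.10) applies.
- We may replace $P(u_a^-<u)$ by $P(u_b^-<u)$. By locality, this shifts $3R$ design points by $O(l/n+n^{-1/2}\log n)$ each, and the sum of the squared shifts is $o(1/\log n)$.

After the second replacement, the conditions on $J$ say that it is a block of $\Pi_0$ with $u_J\in U_n$ and $L\ge N/\log^2n$. For such a block, (A.5) is automatic on $\Omega_n$. By Lemma A.4, uniformly in the admissible $l$,
$$\sum_{b,c}P(F_{b-l,b,c})=\frac{\delta_nn^{1/3}}l\left\{\int_0^1\varphi\kappa+o(1)\right\}.$$
The admissible lengths satisfy $\sum1/l\sim\gamma\log n$. Triples with $I$ on the right contribute equally. So the mean tends to $2\gamma\int\varphi\kappa$, as claimed.

*Step 4: Poisson approximation.* Define indicators $A_\tau$ of the counted triples $\tau=(a,b,c)$, but compute $u_a^-$ and $u_c^+$ from only $3R$ observations. They agree with the original indicators on $\Omega_n$. Call $\tau$ and $\tau'$ neighbors if $|b-b'|\le10R$. Each indicator is independent of the family of its non-neighbors.

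Arratia, Goldstein and Gordon (1989, Theorem 1) bound the total variation distance from the Poisson law with the same mean by $2(b_1+b_2)$. Here $b_1=\sum EA_\tau EA_{\tau'}$ is summed over neighbors, and $b_2=\sum EA_\tau A_{\tau'}$ over distinct neighbors. Neighbors have levels within $C\rho$ of each other, so (A.8) gives $b_1\le\rho\log^Cn$.

In $b_2$, Lemma A.5 allows us to assume that $a'=c+m$ with $0\le m\le10R$, at a total cost $O(n^6\cdot n^{-10})$. Round both levels to the grid. All the drifts involved are $O(\rho)$. Up to powers of $\log n$, Lemma A.2 gives the following factors from disjoint sets of observations:

- $N^{-1/2}$ for the $\lfloor N\rfloor$ steps before $a$, and the same after $c'$;
- $(1+m)^{-1/2}$ for each half of the gap $(c,a']$;
- $(\epsilon/l)L^{-1/2}du$ for each of the two triples.

The sum of $(\epsilon/l)L^{-1/2}$ over $l,L\le2R$ is at most $\log^Cn$. Given $a$, each level ranges over an interval of length $O(\rho)$. Summing over $a$ and $m$ gives $b_2\le nN^{-1}\rho^2\log^Cn\to0$. $\Box$

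Call a partition into intervals *fine* if it has at most $\sqrt n\log^2n$ blocks, each of length at most $R$, its finite roots at $\theta_0$ lie in $[-M-1,M+1]$, and its blocks with infinite root hold at most $M$ observations.

**Lemma A.7.** *On $\Omega_n\cap\mathcal M_n$, outside an event of probability $o(1)$, the following hold.*

*(a) $\Pi(\theta)$ is fine for all $\|\theta-\theta_0\|\le r_0$.*

*(b) For every fine $\Pi$, the function $Q_\Pi$ has a unique maximizer, which lies within $Cn^{-1/2}\log^4n$ of $\theta_0$.*

*(c) For $\|\theta-\theta_0\|\le r_0$ and $\Pi=\Pi(\theta)$, we have $\|n^{-1}\nabla^2Q_\Pi(\theta)+\widetilde I_0\|\le C(\rho+\|\theta-\theta_0\|)$.*

PROOF: (a) By Lemma A.1 and the Lipschitz property of roots, only the number of blocks needs attention. Put $m=\lceil\sqrt n\rceil$ and $\nu=\sqrt{\log n/m}$. A knot $k\in[m,n-m]$ minimizes $S_\cdot(\theta,u)$ for some $|u|\le M+1$. Hence $S_{(k-m,k]}(\theta,u)\le0\le S_{(k,k+m]}(\theta,u)$, and Lemma A.1(a) gives $|u-\eta_\theta(z_k)|\le C\nu$.

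Let $\bar\theta$ be the point nearest to $\theta$ in a fixed $n^{-1}$-net of the ball. By monotonicity of $\xi$, the walk at $(\bar\theta,\eta_{\bar\theta}(z_k)-C'\nu)$ stays above its value at $k$ for $m$ steps to the right. The walk at $(\bar\theta,\eta_{\bar\theta}(z_k)+C'\nu)$ does so for $m$ steps to the left. By (A.1), this event has probability at most $C\log n/m$.

Within a residue class of $k$ modulo $2m$, these events are independent, and their probabilities sum to $O(\log n)$. By Chernoff's bound, the probability that more than $\log^{3/2}n$ of them occur is smaller than any power of $1/n$. A union bound over the classes and the net proves (a).

(b) and (c). For a block $B$ with finite root, let $\bar W^B$ be the value of $\bar W(z_i)$ at its last index. Let $d_B=\rho+\log n/\sqrt{|B|}$. Lemma A.1(a) gives $|u_B(\theta_0)-\eta_0(z_i)|\le Cd_B$ on $B$, and fineness gives
$$\sum_B|B|d_B^2\le C\sqrt n\log^4n.$$

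The contribution of $B$ to $\nabla Q_\Pi(\theta_0)$ is $\sum_{i\in B}\xi_i(W_i-\bar W^B)$, because the $\xi_i$ sum to zero. By Taylor expansion, it equals
$$\sum_{i\in B}\xi_i^0\{W_i-\bar W(z_i)\}+\sum_{i\in B}\xi_i^0\{\bar W(z_i)-\bar W^B\}-\sum_{i\in B}\{u_B-\eta_0(z_i)\}T_i^0+O(|B|d_B^2).$$
Summation by parts and Lemma A.1(a) bound the second and third sums by $C|B|d_B^2$. Therefore
$$\|\nabla Q_\Pi(\theta_0)\|\le C\sqrt n\log^4n.\tag{A.12}$$

For a unit vector $v$, the quadratic form of a block in (2) is $\min_t\sum_{i\in B}w_i(v'W_i-t)^2$. This is Lipschitz in the weights with respect to the sum of absolute differences. With the weights $w_i^0$, the matrix of the block is
$$\sum_{i\in B}w_i^0(W_i-\bar W^B)^{\otimes2}-\frac{\{\sum_{i\in B}w_i^0(W_i-\bar W^B)\}^{\otimes2}}{\sum_{i\in B}w_i^0}.$$
The last term is $O(\log n+|B|\rho^2)$, and the first terms add up to $n\widetilde I_0+O(n\rho)$. Hence
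$$\|n^{-1}\nabla^2Q_\Pi(\theta)+\widetilde I_0\|\le C\Big(\rho+\|\theta-\theta_0\|+\frac1n\sum_B\sum_{i\in B}|u_B(\theta)-\eta_0(z_i)|\Big).\tag{A.13}$$

For a fine partition, the right side is at most $C\|\theta-\theta_0\|+o(1)$, by the Cauchy-Schwarz inequality. Together with (A.12) and concavity, this proves (b).

For $\Pi=\Pi(\theta)$, the root $u_B(\theta)$ is the fitted value $\widehat\eta(\theta)(z_i)$, which is Lipschitz in $\theta$. By Lemma A.1(b), $|\widehat\eta(\theta_0)(z_i)-\eta_0(z_i)|\le C\rho$ for $R\le i\le n-R$. The remaining finite values are bounded. So (A.13) gives (c). $\Box$

### A.3. Proof of Theorem 1

We work on $\Omega_n\cap\mathcal M_n$. For a triple whose two roots are finite, put $\Phi(\theta)=S_I(\theta,u_J(\theta))$. This has the sign of $u_I(\theta)-u_J(\theta)$. Comparisons involving an infinite root do not depend on $\theta$. So F2 has two consequences for the triples of $\Pi_0$:

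- If no $\Phi$ vanishes on a convex set containing $\theta_0$, the partition is constant on that set.
- If some $\Phi$ has strictly opposite signs at $\theta_0$ and $\theta$, then $\Pi(\theta)\ne\Pi_0$.

Implicit differentiation gives
$$\nabla\Phi(\theta)=-\sum_{i\in I}w_i(W_i-\bar W_J),\tag{A.14}$$
with all weights evaluated at $(\theta,u_J(\theta))$.

Suppose that $\Phi$ vanishes somewhere on $\theta_0+\delta_nK$ for a triple of $\Pi_0$. Then $|u_I-u_J|\le C\delta_n$ at $\theta_0$. The one or two blocks forming $(a,c]$ thus have levels within $C\delta_n$ of $u$, so (A.5) holds. Lemma A.1(a) bounds (A.14) by $C(\sqrt{l\log n}+l\rho)$. This is at most $C\sqrt{l\log n}$, because $l\le R$. Consequently,
$$|S_I(u)|=|\Phi(\theta_0)|\le C\delta_n\sqrt{l\log n}=o(\epsilon\sqrt l).$$

The blocks forming $(a,c]$ are solid, and their levels lie between $u_a^-$ and $u_c^+$. With (A.7), this gives (A.6). So the triple is a candidate. By Lemma A.5, all such triples are regular outside an event of probability $o(1)$.

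For a regular candidate, Lemma A.1(a) gives $\bar W_J=\bar W(z_u)+O(\|\theta-\theta_0\|+\sqrt{\log n/L})$. Also $l\log n/L\le1/\log n$. Integrating (A.14), we obtain
$$\frac{\Phi(\theta_0+\delta_nh)}{\delta_n\sqrt l}=\alpha-h'\beta+O\Big(\|h\|\big\{\sqrt l\,\delta_n\|h\|+(\log n)^{-1/2}\big\}\Big),\tag{A.15}$$
uniformly over regular candidates and $\delta_n\|h\|\le r_0$. For bounded $h$, the remainder is $o(1)$.

Let $H(\beta)=\max_{h\in K}h'\beta$ and $t>0$. If $\Phi$ vanishes on $\theta_0+\delta_nK$, then (A.15) gives (A.9) with $g=H+t$. Apply Lemma A.6 with $\gamma=2/3$, and let $t\to0$ and $M\to\infty$. This gives
$$\liminf_nP\{\text{no }\Phi\text{ of a triple of }\Pi_0\text{ vanishes on }\theta_0+\delta_nK\}\ge e^{-\Lambda(K)}.\tag{A.16}$$

Conversely, take a regular candidate satisfying (A.9) with $g=(H-t)_+$. It is a triple of $\Pi_0$, and by (A.15) its $\Phi$ changes sign on $\theta_0+\delta_nK$. Lemma A.6 then gives the matching upper bound on the probability that the partition is constant. This proves (i).

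Suppose that $h_n\to h$. The lower bound in (ii) follows from (i), applied to shrinking convex neighborhoods of the segment from $0$ to $h$. For the upper bound, use $g(\beta)=(h'\beta-t-t\|\beta\|)_+$. By (A.15), any triple counted in Lemma A.6 has opposite signs at $\theta_0$ and $\theta_n$ for large $n$. Now let $t\to0$.

Suppose finally that $\|h_n\|\to\infty$. Passing to a subsequence, assume that $h_n/\|h_n\|\to e$. Take $\gamma=\psi\wedge(2/3)$, so that the remainder in (A.15) is $o(\|h_n\|)$ for $l\le n^\gamma$. Use
$$g(\beta)=A(e'\beta-t-t\|\beta\|)_+.$$
For each fixed $A$, any counted triple again has opposite signs at $\theta_0$ and $\theta_n$ for large $n$. Since $\|e\|_*>0$, the Poisson mean is a positive multiple of $A$ when $t$ is small. Letting $A\to\infty$ finishes the proof. $\Box$

### A.4. Proofs of Theorem 2 and Corollary 1

Let $\mathcal K_n$ be the ball of radius $n^{-2/5}=o(\delta_n)$ about $\theta_0$. By (A.16), with probability tending to one no $\Phi$ vanishes on $\mathcal K_n$. On this event, $\Pi(\theta)=\Pi_0$ and $\log pl_n=Q_{\Pi_0}$ throughout $\mathcal K_n$.

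By Lemma A.7, the unique maximizer of $Q_{\Pi_0}$ is interior to $\mathcal K_n$. It is therefore a strict local maximizer of the concave function $\log pl_n$, and so it is the unique $\widehat\theta_n$. The block roots at $\widehat\theta_n$ give $\widehat\eta_n$. Hence any round that uses $\Pi_0$ returns the MLE.

For every start within $r_0$ of $\theta_0$, Lemma A.7(a) and (b) place $\theta^{(1)}$ in $\mathcal K_n$. So round 2 uses $\Pi_0$. The partition in Corollary 1 is fine by Lemma A.1(a), and the same argument applies to it. If $\theta^{(0)}-\theta_0=o_P(\delta_n)$, then round 1 already uses $\Pi_0$, by Theorem 1(i).

Conversely, suppose that round 1 returns the MLE. Then $\Pi(\theta^{(0)})$ refines $\Pi_0$, and each of its blocks has root at $\widehat\theta_n$ equal to the fitted value there. An additional knot $b$ would lie in a finite block of $\Pi_0$, by F1. The triple of $b$ would then have $\Phi(\widehat\theta_n)=0$, which is excluded. Thus the events $\{k^\dagger=1\}$ and $\{\Pi(\theta^{(0)})=\Pi_0\}$ differ with probability $o(1)$, and Theorem 1(ii) applies. $\Box$

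### A.5. Proof of Theorem 3

Write $f=n^{-1}\log pl_n$ and $e_k=\|\widehat\theta_n^{(k)}-\widehat\theta_n\|$. Suppose that $\nabla f(\theta)+H\theta$ is $\lambda$-Lipschitz on a ball containing $\widehat\theta_n$ and all points used in the next step. Suppose also that $H$ is symmetric, $H=\widetilde I_0+o_P(1)$ and $\lambda=o_P(1)$. Since $\nabla f(\widehat\theta_n)=0$,
$$\widehat I=H+O(\lambda),\qquad\widehat\ell=-H(\widehat\theta_n^{(k)}-\widehat\theta_n)+O(\lambda e_k+s_k).$$
It follows that
$$e_{k+1}=O_P(\lambda e_k+s_k).\tag{A.17}$$

The gradient $\nabla f$ is continuous and agrees at each point with one of the finitely many smooth maps $n^{-1}\nabla Q_\Pi$. It is therefore Lipschitz on segments, and its derivative along a segment agrees almost everywhere with that of the selected map. Also $\|\widehat\theta_n-\theta_0\|=o_P(\rho)$. By Lemma A.7(c), we may take $H=\widetilde I_0$ and
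$$\lambda=O_P(\rho+e_k+t_k).\tag{A.18}$$

If $e_k+t_k=o_P(\delta_n)$, Theorem 1 gives $f=n^{-1}Q_{\Pi_0}$ on the relevant ball about $\widehat\theta_n$, with probability tending to one. By (2) and A1, the Hessian of this function has Lipschitz constant $O_P(1)$. We may then take $H=-\nabla^2f(\widehat\theta_n)$ and
$$\lambda=O_P(e_k+t_k).\tag{A.19}$$

Now apply (A.17) inductively. When $2^k\psi<1/3$, use (A.18), in which $\rho$ is negligible. When $2^k\psi>1/3$, use (A.19). In both cases the exponent doubles. When $2^k\psi=1/3$, (A.18) doubles it at the cost of a factor $(\log n)^{1/3}$, and all later steps use (A.19). $\Box$

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen-Stein method. *Ann. Probab.* 17.

Banerjee, M., Mukherjee, D. and Mishra, S. (2009). Semiparametric binary regression models under shape constraints with an application to Indian schooling data. *J. Econometrics* 149.

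Best, M. J. and Chakravarti, N. (1990). Active set algorithms for isotonic regression; a unifying framework. *Math. Program.* 47.

Cheng, G. (2007). Convergence rate of K-step maximum likelihood estimate in semiparametric models. arXiv:0708.3041.

Cheng, G. (2010). How many iterations are sufficient for semiparametric estimation? arXiv:1009.2111.

Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Ann. Statist.* 36.

Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2020). The bias of isotonic regression. *Electron. J. Stat.* 14.

Denisov, D., Sakhanenko, A. and Wachtel, V. (2018). First-passage times for random walks with nonidentically distributed increments. *Ann. Probab.* 46.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.

Han, Z. and Curtis, F. E. (2015). Primal-dual active-set methods for isotonic regression and trend filtering. arXiv:1508.02452.

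Hare, W. L. and Lewis, A. S. (2004). Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.* 11.

Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. *Ann. Statist.* 24.

Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* 107.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. *J. Amer. Statist. Assoc.* 95.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Rogozin, B. A. (1987). An estimate for the maximum of the convolution of bounded densities. *Theory Probab. Appl.* 32.

Schneider, R. and Weil, W. (2008). *Stochastic and Integral Geometry.* Springer.

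Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Wright, S. J. (1993). Identifiable surfaces in constrained optimization. *SIAM J. Control Optim.* 31.
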